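\documentclass{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\pair}[1]{\left\langle #1 \right\rangle}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\isopath}{\textsc{IsotonicPath}}

\begin{document}

\title{A Short Proof for Fast Isotonic Regression in $\ell_p$-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a directed acyclic graph with $m$ edges and an observation at each vertex, Isotonic Regression asks for the closest vector that is nondecreasing along every edge. Kyng, Rao and Sachdeva showed that for every weighted $\ell_p$-norm with $1\le p<\infty$ this takes $m^{1.5}$ time, up to logarithmic factors in the size, the weights, the accuracy and $p$. We give a short proof of their theorem. Our Newton systems are diagonally dominant as they stand, our starting point is exactly central, and the analysis uses no theory of self-concordant barriers.
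\end{abstract}

\section{Introduction}

Let $G(V,E)$ be a directed acyclic graph (DAG). The \emph{isotonic} vectors on $G$ are the elements of
\[
\calI_G=\{x\in\rea^V \mid x_a\le x_b \text{ for all } (a,b)\in E\}.
\]
Fitting such a vector to data is the basic way to estimate a quantity about which only monotonicity is known. The method is classical in Statistics~\cite{Ayer55,Barlow72}, and it appears as a subroutine in Learning~\cite{KalaiS09}.

For positive weights $w$ and $p\in[1,\infty)$, write $\norm{d}_{w,p}^p=\sum_{v}w_v^p|d_v|^p$. The $\ell_p$ \emph{Isotonic Regression} problem for observations $y\in\rea^V$ is the convex program
\begin{equation}\label{eq:iso}
\opt=\min_{x\in\calI_G}\norm{x-y}_{w,p}^p .
\end{equation}

\subsection{Our Results}

Throughout, $G$ is connected and has $n\ge2$ vertices and $m$ edges, so $n-1\le m\le n^2$. We give a new proof of the main theorem of Kyng, Rao and Sachdeva~\cite[Theorem 3.1]{KRS15}. For $y\in[0,1]^V$, fixed $p$ and polynomially bounded weights, it reads as follows.

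\begin{theorem}[Informal; \cite{KRS15}]
An isotonic $x$ with $\norm{x-y}_{w,p}^p\le\opt+\delta$ can be found with high probability in time $\widetilde O(m^{1.5}\log^2 n\log(n/\delta))$.
\end{theorem}

Here $\widetilde O$ hides only powers of $\log\log n$. Theorem~\ref{thm:main} is the full statement, in which $p$ and the weights are part of the input. Apart from textbook calculus and probability, we import one result: the solver for symmetric diagonally dominant (SDD) linear systems~\cite{KMP11} that is also used in~\cite{KRS15}. The results of~\cite{KRS15} on $\ell_\infty$ and Strict Isotonic Regression are separate theorems, and we do not revisit them.

\subsection{Detailed Comparison to Previous Results}

\textbf{The original proof.}
Kyng, Rao and Sachdeva make the objective linear by adding constraints $|x_v-y_v|^p\le t_v$, and make the domain bounded with one further, dense constraint. They import a self-concordant barrier for the $p$-th power~\cite{Hertog95}, and adapt Renegar's two-phase Interior Point Method (IPM)~\cite{Renegar01} to inexact Newton steps. Their Hessian is not SDD, so they build a solver for it from a block factorization and an error analysis of a rank-one update. To bound the length of the first phase, they estimate the symmetry of the domain about the initial point. We need none of these steps, at the price of one rounding pass at the end. Table~\ref{table:comparison} summarizes the differences.

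\begin{table}[t]
\caption{Ingredients of the two proofs}\label{table:comparison}
\begin{center}
\begin{tabular}{r|l|l}
 & \textbf{Kyng, Rao and Sachdeva} & \textbf{This paper}\\
\hline
constraints & include nonlinear and dense ones & linear, in at most two variables\\
Newton system & block factorization, rank-one update & already SDD\\
initialization & symmetry bound, auxiliary path & closed formula\\
convergence & self-concordance theory & Lemma~\ref{lem:local}\\
output & last iterate & last iterate, rounded\\
imported results & \cite{KMP11}, \cite{Hertog95}, \cite{Renegar01} & \cite{KMP11}
\end{tabular}
\end{center}
\end{table}

\textbf{Algorithms based on flows.}
The level sets of an optimal solution are minimum cuts, a fact that underlies the algorithms of Hochbaum and Queyranne~\cite{HQ03} and Stout~\cite{Stout13,Stout21}. One can therefore bisect on the levels and call a fast maximum flow algorithm, such as that of Goldberg and Rao~\cite{GR98} or the near-linear one recently announced by Wice~\cite{Wice26}. This leaves the main work to the flow algorithm. Done directly, it also pays for the precision twice, once in the levels and once in the capacities. Chen et al.~\cite{CKLPGS22} solve~\eqref{eq:iso} to quasi-polynomial accuracy in time $m^{1+o(1)}$, using an IPM supported by dynamic graph data structures. Thus $m^{1.5}$ is no longer the best known dependence on $m$; our contribution is the proof.

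\subsection{Overview of the Techniques and Contribution}

We keep the plan of~\cite{KRS15}, which goes back to Daitch and Spielman~\cite{DS08}: follow a central path in short steps, computing each step approximately with an SDD solver. We change the path in two ways.

\textbf{The power stays in the objective.}
We minimize $\sum_v(w_vr_v)^p$ subject to $r_v\ge\pm(x_v-y_v)$. Constraints of this shape give an SDD Hessian. Path following with a nonlinear objective is classical~\cite{MA90,Zhu92,KZ93}, but the step length in those analyses depends on a smoothness parameter, which for $r^p$ grows with $p$. Indeed, the second derivative of $r^p$ is stable only under relative changes in $r$ of order $1/p$.

The remedy is to give the redundant constraint $r_v\ge0$ the barrier $-p\log r_v$. If $\eta$ is the multiplier of the objective, this forces $\eta(w_vr_v)^p\ge1$ on the central path. There, the second derivative of $\eta(w_vr_v)^p-p\log r_v$ is at least
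\[
\frac{p(p-1)+p}{r_v^2}=\Big(\frac{p}{r_v}\Big)^2 .
\]
So a step that is short in the Hessian norm changes $r_v$ by a relative amount $O(1/p)$. For the same reason, the gradient of $-p\log r_v$ has dual norm at most $1$, and the large weight does not shorten the steps.

The barrier terms themselves are not new. Substituting $t=r^p$ in the barrier $-\log(t^{2/p}-d^2)-2\log t$ used in~\cite{KRS15} gives $-\log(r-d)-\log(r+d)-2p\log r$. Our observation is that Newton's method can be run in the variable $r$, where the displayed inequality replaces self-concordance. Bubeck, Cohen, Lee and Li~\cite{BCLL18} also control the Hessian of an $\ell_p$ objective only near a path; their bounds depend polynomially on $p^2/(p-1)$.

\textbf{The path starts at a known point.}
We replace the order constraints by a large linear penalty, of the kind used in nearly-isotonic regression~\cite{THT11}, and arrange that $x=(\frac12,\dots,\frac12)$ is exactly central. The devices for this are standard. On the edges, we use a dual form of the half-capacity start for flow problems (see, e.g.,~\cite[Section 2]{Wice26}). On the vertices, we choose the weights of a weighted barrier~\cite{Megiddo89} to suit the starting point.

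\smallskip
\textbf{Organization.}
Section~\ref{sec:ipm} describes the algorithm and derives the theorem from four lemmas. Appendix~\ref{sec:proofs} proves the lemmas.

\section{Algorithm for $\ell_p$-norms, $p<\infty$}\label{sec:ipm}

Let $p\in[1,\infty)$, $y\in[0,1]^V$ and $W=\max_v w_v^p$. The constant vector $\frac12$ has objective value at most $nW/2$, so we may assume that the error parameter satisfies $0<\delta<nW/2$. As in~\cite{KRS15}, operations on real numbers, including powers, have unit cost. For a positive definite matrix $A$, let $\norm{h}_A=\sqrt{h^\top Ah}$.

\begin{theorem}\label{thm:main}
On input $G,y,w,p,\delta$, the algorithm \isopath{} takes time $\widetilde O\big(m^{1.5}\log^2n\,\log(npW/\delta)\big)$. With probability at least $1-1/n$, it returns $\hat x\in\calI_G$ such that
\[
\norm{\hat x-y}_{w,p}^p\le\opt+\delta .
\]
\end{theorem}

A symmetric matrix $A$ is SDD if $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for all $i$. We use the following solver with $\tau=0.1$.

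\begin{theorem}[Koutis, Miller and Peng {\cite[Theorem 4.6]{KMP11}}]\label{thm:sdd}
Given a positive definite $k\times k$ SDD matrix $A$ with $\ell$ nonzero entries, a vector $f$, and $\tau\in(0,\frac12]$, a vector $d$ with $\norm{d-A^{-1}f}_A\le\tau\norm{A^{-1}f}_A$ can be computed in expected time $\widetilde O(\ell\log k\log(1/\tau))$.
\end{theorem}

We first reformulate~\eqref{eq:iso}. Define the constants
\[
M=npW,\qquad \rho_v=\frac1{w_v}\Big(\frac{(p+4)nW}{2}\Big)^{1/p}\ge1 .
\]
The variables are $z=(x,r,u)\in\rea^V\times\rea^V\times\rea^E$, and the objective is
\[
\Phi(z)=\sum_{v\in V}(w_vr_v)^p+M\sum_{e=(a,b)\in E}(u_e-x_b).
\]
There are $N=3(m+n)$ constraints $s_j(z)\ge0$, three for each edge and three for each vertex. Each affine function $s_j$, called a \emph{slack}, has a weight $\kappa_j$:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
 & slack $s_j$ & weight $\kappa_j$\\
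\hline
edge $e=(a,b)$ & $u_e-x_a,\quad u_e-x_b,\quad 1+x_a-x_b$ & $1$ each\\
vertex $v$ & $r_v\pm(x_v-y_v)$ & $2\pm(1-2y_v)/\rho_v$\\
vertex $v$ & $r_v$ & $p$
\end{tabular}
\end{center}
The weights in the first two rows lie in $[1,3]$, and the sum of all weights is $\nu=3m+(p+4)n$. Let $\dom$ be the open convex set on which all slacks are positive.

To \emph{round} a point $z$, let $\bar x_v$ be the point of $[0,1]$ nearest to $x_v$, and let $\hat x_v$ be the maximum of $\bar x_a$ over all $a$ with a directed path to $v$, including $a=v$. The vector $\hat x$ is isotonic, and one pass in topological order computes it in $O(m)$ time.

\begin{lemma}\label{lem:round}
Every $z\in\dom$ satisfies $\norm{\hat x-y}_{w,p}^p\le\Phi(z)$. Moreover, there is a point $z^*$ with nonnegative slacks and $\Phi(z^*)=\opt$.
\end{lemma}

For $\eta>0$ and $z\in\dom$, define
\[
F_\eta(z)=\eta\,\Phi(z)-\sum_j\kappa_j\log s_j(z).
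\]
Let $g_j$ be the constant vector $\nabla s_j$. The Hessian of $F_\eta$ is
\begin{equation}\label{eq:hess}
H_\eta(z)=\sum_j\lambda_j\,g_jg_j^\top,\qquad
\lambda_j=\begin{cases}
p/r_v^2+\eta\,p(p-1)w_v^pr_v^{p-2} & \text{if $s_j$ is the slack $r_v$},\\
\kappa_j/s_j(z)^2 & \text{otherwise}.
\end{cases}
\end{equation}
Each $g_j$ has at most two nonzero entries, each equal to $\pm1$. Hence $H_\eta(z)$ is SDD with $O(m)$ nonzero entries. It is positive definite, because the gradients of the slacks $r_v$, $r_v+x_v-y_v$ and $u_e-x_b$ span the whole space. Both $H_\eta(z)$ and $\nabla F_\eta(z)$ can be computed in $O(m)$ time.

\begin{definition}
Let $\eps=1/100$. A point $c\in\dom$ is a \emph{center} for $\eta$ if $\nabla F_\eta(c)=0$, that is, if
\begin{equation}\label{eq:center}
\eta\nabla\Phi(c)=\sum_j\frac{\kappa_j}{s_j(c)}\,g_j .
\end{equation}
A point $z$ is \emph{$\eta$-close} if $\norm{z-c}_{H_\eta(c)}\le\eps$ for some center $c$ for $\eta$.
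\end{definition}

The remaining lemmas say where to start, when to stop, and how to take a step.

\begin{lemma}\label{lem:start}
The point $z_0$ with $x_v=\frac12$, $r_v=\rho_v$ and $u_e=\frac32$ for all $v$ and $e$ is a center for $\eta_0=2/M$.
\end{lemma}

\begin{lemma}\label{lem:gap}
If $z$ is $\eta$-close, then $z\in\dom$ and $\Phi(z)\le\opt+2\nu/\eta$.
\end{lemma}

\begin{lemma}\label{lem:step}
Let $z$ be $\eta$-close, and let $\eta'=(1+\gamma)\eta$ with $\gamma=\eps/(2\sqrt N)$. Put $A=H_{\eta'}(z)$ and $d^*=A^{-1}\nabla F_{\eta'}(z)$. If $\norm{d-d^*}_A\le0.1\norm{d^*}_A$, then $z-d$ is $\eta'$-close.
\end{lemma}

\begin{mdframed}
\textbf{Algorithm 1:} \isopath$(G,y,w,p,\delta)$
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item $z\leftarrow z_0$; \ $\eta\leftarrow 2/M$.
\item \textbf{while} $\eta<2\nu/\delta$:
\item \qquad $\eta\leftarrow(1+\gamma)\eta$.
\item \qquad Solve $H_\eta(z)\,d=\nabla F_\eta(z)$ approximately, using Theorem~\ref{thm:sdd} with $\tau=0.1$.
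\item \qquad $z\leftarrow z-d$.
\item Round $z$ and return $\hat x$.
\end{enumerate}
\end{mdframed}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:start} and~\ref{lem:step}, $z$ is $\eta$-close whenever line 2 is reached. On exit, Lemmas~\ref{lem:round} and~\ref{lem:gap} give
\[
\norm{\hat x-y}_{w,p}^p\le\Phi(z)\le\opt+2\nu/\eta\le\opt+\delta .
\]
Let $L=\log(npW/\delta)$, and note that $L\ge\log(2p)$. Since $\nu\le8pn^2$, the number of iterations is
\[
T=\Big\lceil\frac{\log(\nu M/\delta)}{\log(1+\gamma)}\Big\rceil=O\big(\sqrt m\,(\log n+L)\big).
\]
To get a worst-case time bound, restart any call to the solver that takes more than twice the bound on its expected time, and give up after $k=\lceil8(T+\log n)\rceil$ attempts in all. Whatever happened earlier, an attempt succeeds with probability at least $\frac12$, by Markov's inequality. By Hoeffding's inequality, we give up with probability at most $e^{-k/8}\le1/n$. Each attempt costs $\widetilde O(m\log n)$, so the total time is $\widetilde O(m^{1.5}\log n\,(\log n+L))$, which is $\widetilde O(m^{1.5}L\log^2n)$.
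\end{proof}

When $\delta\le W$, we have $T=O(\sqrt m\,L)$, the same number of linear systems as in~\cite{KRS15}. The running time just obtained is then smaller than the stated one by a factor of $\log n$. This saving comes only from using restarts; amplifying every call and taking a union bound, as is done in~\cite{KRS15}, gives the bound stated there.

\appendix
\section{IPM Proofs}\label{sec:proofs}

\subsection{Rounding}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $z\in\dom$. Since $y_v\in[0,1]$, we have $|\bar x_v-y_v|\le|x_v-y_v|\le r_v$. For each edge $e=(a,b)$,
\[
\bar x_a-\bar x_b\le\max\{x_a-x_b,0\}\le u_e-x_b .
\]
Summing along a directed path that ends at $v$ gives $0\le\hat x_v-\bar x_v\le\sum_{e=(a,b)\in E}(u_e-x_b)$. The function $t\mapsto w_v^p|t-y_v|^p$ is $pW$-Lipschitz on $[0,1]$, so
\[
\norm{\hat x-y}_{w,p}^p\le\sum_v(w_vr_v)^p+npW\sum_{e=(a,b)\in E}(u_e-x_b)=\Phi(z).
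\]
For the second claim, let $x^*$ be optimal for~\eqref{eq:iso}. Clipping to $[0,1]$ keeps $x^*$ isotonic and does not increase its error, so we may assume that $x^*\in[0,1]^V$. Then $z^*=(x^*,r^*,u^*)$ with $r^*_v=|x_v^*-y_v|$ and $u^*_{(a,b)}=x^*_b$ is as required.
\end{proof}

\subsection{Starting Point}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
All slacks are positive at $z_0$. We check~\eqref{eq:center} for one term of $\Phi$ at a time.

The three slacks of an edge $e=(a,b)$ have $\kappa_j/s_j(z_0)=1$. As functions, they add up to $1+2(u_e-x_b)$. Their contribution to the right side of~\eqref{eq:center} is therefore $2\nabla(u_e-x_b)=\eta_0M\,\nabla(u_e-x_b)$.

The two slacks $r_v\pm(x_v-y_v)$ have $\kappa_j/s_j(z_0)=2/\rho_v$, and they add up to $2r_v$. Together with the slack $r_v$, they contribute $\frac{4+p}{\rho_v}\nabla r_v$. This is the gradient of $\eta_0(w_vr_v)^p$ at $z_0$, because $\eta_0\,p\,(w_v\rho_v)^p=p+4$.
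\end{proof}

\subsection{The Hessian near a Center}

The next lemma is the reason that the step length does not depend on $p$.

\begin{lemma}\label{lem:local}
Let $c$ be a center for $\eta$, and let $H=H_\eta(c)$.
\begin{enumerate}
\item[(a)] For every vector $h$, we have $\pair{\eta\nabla\Phi(c),h}\le\sqrt{3N}\norm{h}_H$.
\item[(b)] If $\norm{z-c}_H\le\eps$ and $\eta\le\eta'\le(1+\eps)\eta$, then $z\in\dom$ and $e^{-4\eps}H\preceq H_{\eta'}(z)\preceq e^{4\eps}H$.
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that at $c$ every coefficient in~\eqref{eq:hess} satisfies $3\lambda_j\ge(\kappa_j/s_j(c))^2$. For slacks other than the $r_v$, this holds because $\kappa_j\le3$. For the slack $r_v$, consider the $r_v$-coordinate of~\eqref{eq:center}. Every slack that involves $r_v$ has coefficient $+1$ on it, so $\eta\,p\,w_v^pr_v^{p-1}\ge p/r_v$ at $c$. Hence
\[
\lambda_j\ge\frac{p+p(p-1)}{r_v^2}=\Big(\frac{p}{r_v}\Big)^2,
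\]
which proves the claim. It follows that for every $h$,
\begin{equation}\label{eq:key}
\sum_j\Big(\frac{\kappa_j\pair{g_j,h}}{s_j(c)}\Big)^2\le3\norm{h}_H^2 .
\end{equation}
Part (a) follows from~\eqref{eq:center}, \eqref{eq:key} and the Cauchy--Schwarz inequality.

For (b), take $h=z-c$ in~\eqref{eq:key} to get $|s_j(z)/s_j(c)-1|\le\sqrt3\,\eps/\kappa_j$ for all $j$. As $\kappa_j\ge1$ and $\eps=1/100$, this implies
\[
e^{-2\eps/\kappa_j}\le s_j(z)/s_j(c)\le e^{2\eps/\kappa_j}.
\]
In particular, $z\in\dom$. In passing from $(c,\eta)$ to $(z,\eta')$, each $s_j^{-2}$ changes by a factor between $e^{-4\eps}$ and $e^{4\eps}$. So does each $\eta r_v^{p-2}$, because the slack $r_v$ has weight $p\ge|p-2|$. The same then holds for every $\lambda_j$, which gives (b).
\end{proof}

\subsection{Path Following with Approximate Solves}

In both proofs below, $c$ is a center for $\eta$ such that $z$ lies in the ball $K=\{q:\norm{q-c}_H\le\eps\}$, where $H=H_\eta(c)$. By Lemma~\ref{lem:local}(b), $K\subseteq\dom$.

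\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Take $z^*$ from Lemma~\ref{lem:round}. By the convexity of $\Phi$ and~\eqref{eq:center},
\[
\eta\big(\Phi(c)-\opt\big)\le\pair{\eta\nabla\Phi(c),c-z^*}=\sum_j\kappa_j\,\frac{s_j(c)-s_j(z^*)}{s_j(c)}\le\nu .
\]
For $q\in K$, Lemma~\ref{lem:local}(b) gives $\eta\nabla^2\Phi(q)\preceq H_\eta(q)\preceq2H$. By Taylor's theorem and Lemma~\ref{lem:local}(a),
\[
\eta\big(\Phi(z)-\Phi(c)\big)\le\sqrt{3N}\,\eps+\eps^2\le N\le\nu .
\]
Adding the two inequalities proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\mathcal H$ be the convex set of symmetric matrices $P$ with $e^{-4\eps}H\preceq P\preceq e^{4\eps}H$. It contains $H$, and by Lemma~\ref{lem:local}(b) it contains $H_{\eta'}(q)$ for all $q\in K$. For $P,Q\in\mathcal H$, the eigenvalues of $P^{-1/2}QP^{-1/2}$ lie in $[e^{-8\eps},e^{8\eps}]\subseteq[0.9,1.1]$. Thus, for all $h$,
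\begin{equation}\label{eq:compare}
\norm{h-P^{-1}Qh}_P\le0.1\norm{h}_P\qquad\text{and}\qquad\norm{h}_Q\le1.1\norm{h}_P .
\end{equation}

We first show that $K$ contains a center for $\eta'$. Consider the map $\Psi(q)=q-H^{-1}\nabla F_{\eta'}(q)$ on $K$. Its derivative is $I-H^{-1}H_{\eta'}(q)$, so by~\eqref{eq:compare} it is $0.1$-Lipschitz in $\norm{\cdot}_H$. Since $\nabla F_{\eta'}(c)=\gamma\eta\nabla\Phi(c)$, Lemma~\ref{lem:local}(a) gives
\[
\norm{\Psi(c)-c}_H=\max_{\norm{h}_H=1}\pair{\gamma\eta\nabla\Phi(c),h}\le\gamma\sqrt{3N}\le0.9\,\eps .
\]
Hence $\Psi$ is a contraction of $K$ into itself. Its fixed point $c'\in K$ is a center for $\eta'$.

Now put $h=z-c'$, so that $\norm{h}_H\le2\eps$. Since $\nabla F_{\eta'}(c')=0$, we have
\[
\nabla F_{\eta'}(z)=Qh,\qquad\text{where } Q=\int_0^1H_{\eta'}(c'+th)\,dt\in\mathcal H .
\]
So $d^*=A^{-1}Qh$ with $A\in\mathcal H$, and~\eqref{eq:compare} gives $\norm{h-d^*}_A\le0.1\norm{h}_A$. Consequently $\norm{d-d^*}_A\le0.11\norm{h}_A$, and $\norm{h-d}_A\le0.21\norm{h}_A$. Changing norms twice by~\eqref{eq:compare},
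\[
\norm{(z-d)-c'}_{H_{\eta'}(c')}\le1.1\norm{h-d}_A\le1.1\cdot0.21\cdot1.1\cdot2\eps<\eps .
\]
Thus $z-d$ is $\eta'$-close.
\end{proof}

\end{document}
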